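# A SHORT PROOF OF LOCAL CONVERGENCE FOR THE GENERALIZED GENTLEST ASCENT DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized gentlest ascent dynamics of Chu and Lin couples a reflected gradient flow with the Oja flow. A short proof is given of its local exponential convergence near a nondegenerate saddle point of index $k$, provided that the Hessian is Lipschitz there and $k$ directions are tracked. The reflector obeys a Riccati equation, which is used with no constraint on its solutions. One positive definite matrix then damps the errors in both position and reflector, and a single differential inequality yields convergence. No tangent space, Jacobian spectrum, or stability theorem is needed, and the initial directions need not be exactly orthonormal. The directions converge to an orthonormal basis of the unstable eigenspace. For $k\ge2$ this basis cannot be prescribed, which corrects the original statement. Local convergence of the projector flow and of the hybrid method with exact eigenspaces follows under the same hypotheses.

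**Key words.** gentlest ascent dynamics, high-index saddle point, Householder reflector, Oja flow, Riccati equation

**MSC codes.** 34D20, 37C75

## 1. Introduction.

Saddle points of an energy $f:\mathbb R^n\to\mathbb R$ govern the transitions between its metastable states, yet they are unstable under gradient descent. The gentlest ascent dynamics (GAD) of E and Zhou [3] stabilizes a saddle point of index 1 by reversing the gradient along a direction that is updated during the search. Yin, Zhang, and Zhang [12] reach index $k$ by following $k$ eigenvectors of the Hessian $H(\mathbf x):=\nabla^2f(\mathbf x)$. Chu and Lin [1] follow only their span, by means of the Oja flow [8], and study the system

$$
\begin{cases}
\dot{\mathbf x}=-(I-2UU^\top)\nabla f(\mathbf x),\\
\dot U=-(I-UU^\top)H(\mathbf x)U,
\end{cases}
\qquad U(t)\in\mathbb R^{n\times k}. \tag{1.1}
$$

Their main result [1, Theorem 4.5] concerns a nondegenerate saddle point $\mathbf x_*$ of index $k$ and an orthonormal basis $U_*$ of its unstable eigenspace. It asserts that solutions starting near $(\mathbf x_*,U_*)$ converge to $(\mathbf x_*,U_*)$. Read literally, this is false for $k\ge2$, because $(\mathbf x_*,U_*\Psi)$ is an equilibrium for every orthogonal $\Psi$. We prove convergence to $(\mathbf x_*,U_*\Psi)$ with $\Psi$ near the identity. For $k=1$ this gives the statement as printed.

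Three kinds of argument are available in the literature.

1. The proof in [1] linearizes in $(\mathbf x,U)$ and lists the $n+nk$ eigenvalues of a block triangular Jacobian, in the manner of [3, 12].
2. Hu and Grazioli [5, Theorem 2] and Huang, Su, Zhang, and Zhao [6, Remark 4.3] linearize on the manifold of rank-$k$ projectors, in constrained and preconditioned settings, respectively. The latter remark is the shortest argument known to us for the convergence of $(\mathbf x,UU^\top)$. It also notes, for the system of [12] with repeated eigenvalues, that rotations of the basis produce nearby equilibria.
3. Shi, Zhang, Zheng, and Zhu [9, Lemma 4.1 and Theorem 4.2] avoid the Jacobian. They combine separate energy estimates for the position and the projector, assuming a Lipschitz Hessian.

The last two approaches rely on the constraint $U^\top U=I$. The contribution of this paper is to show that the proof becomes simpler when the constraint is dropped. The matrix that makes the position equation stable also makes the equation for $I-2UU^\top$ stable in every direction of $\mathbb R^{n\times n}$. The subspace therefore needs no analysis of its own.

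The ingredients have precedents. The Riccati equation for $UU^\top$ is classical [11] and appears as [1, (3.15)]. Su, Wang, Zhang, Zhao, and Zheng [10] already evolve the reflector itself, on the manifold of reflections, so we claim no novelty for the reflector form of the dynamics. The connection between the reflector and the matrix sign function [4] is used by Zhao [13]. We measure the same two errors as [9]. Our last step, from the projector to the basis, adapts an argument given by Ohki [7, section II-A] for a constant matrix and orthonormal data.

Section 2 derives the identities behind the proof. Section 3 describes the equilibria and proves the convergence theorem, followed by its counterparts for the other two systems of [1].

## 2. Basic mechanism.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated inner product, and $\|\cdot\|_2$ for the spectral norm. For an arbitrary $U\in\mathbb R^{n\times k}$, let

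$$W:=I-2UU^\top .$$

This is a generalized Householder reflector when $U^\top U=I$, but we do not require that.

**LEMMA 2.1.** *Along any solution of* (1.1), *with $H=H(\mathbf x(t))$,*

$$
4\dot UU^\top=-(I+W)H(I-W), \tag{2.1}
$$

*and*

$$
\dot{\mathbf x}=-W\nabla f(\mathbf x),\qquad \dot W=H-WHW. \tag{2.2}
$$

*Proof.* Multiply the second equation of (1.1) on the right by $4U^\top$, and use $2(I-UU^\top)=I+W$ and $2UU^\top=I-W$. This is (2.1). Adding its transpose gives $-2\dot W=-2(H-WHW)$. ∎

The scalar case suggests what to expect. For a constant $h\neq0$, the equation $\dot w=h-hw^2$ attracts all nearby real numbers to $\operatorname{sign}(h)$, at the rate $2|h|$. The matrix case behaves in the same way under the following hypothesis.

**ASSUMPTION 2.2.** *The function $f$ is $C^2$ near $\mathbf x_*$, and $\nabla f(\mathbf x_*)=0$. The matrix $H_*:=H(\mathbf x_*)$ has $k\ge1$ negative and $n-k$ positive eigenvalues. For some $\rho>0$, the Hessian is Lipschitz with constant $M$ on the ball $\|\mathbf x-\mathbf x_*\|\le\rho$.*

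Nondegeneracy is also assumed in [1] (see Lemma 4.4 and footnote 3 there). The Lipschitz condition replaces the third derivatives used in that paper. Repeated eigenvalues are allowed.

Let the columns of $U_*$ be an orthonormal basis of the unstable eigenspace, that is, the one belonging to the negative eigenvalues of $H_*$. Put $W_*:=I-2U_*U_*^\top$. Multiplying $H_*$ by $W_*$ changes the sign of exactly these eigenvalues. Hence

$$
A:=W_*H_*=H_*W_*\succeq\mu I,\qquad W_*H_*W_*=H_*, \tag{2.3}
$$

where $\mu>0$ is the smallest modulus of an eigenvalue of $H_*$. Introduce the errors and the Taylor remainders

$$
\mathbf y:=\mathbf x-\mathbf x_*,\qquad E:=W-W_*,\qquad
\mathbf g:=\nabla f(\mathbf x)-H_*\mathbf y,\qquad D:=H(\mathbf x)-H_* .
$$

For $\|\mathbf y\|\le\rho$ we have $\|\mathbf g\|\le\frac M2\|\mathbf y\|^2$ and $\|D\|\le M\|\mathbf y\|$. Substituting into (2.2) and using (2.3), we obtain the exact equations

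$$
\dot{\mathbf y}=-A\mathbf y+\mathbf p,\qquad \mathbf p:=-EH_*\mathbf y-W\mathbf g, \tag{2.4}
$$

$$
\dot E=-AE-EA+R,\qquad R:=-EH_*E+D-WDW. \tag{2.5}
$$

The same matrix $A$ damps both errors. All other terms are of second order, except for $D-WDW=O(\|\mathbf y\|)$. That term will be absorbed by giving $E$ a small weight.

## 3. Convergence analysis.

### 3.1. Equilibrium points.

We first determine what kind of convergence is possible. Let $U^\top U=I$. Then $W$ is invertible, and $I-UU^\top$ projects onto $\operatorname{span}(U)^\perp$. Thus $(\mathbf x,U)$ is an equilibrium of (1.1) exactly when $\nabla f(\mathbf x)=0$ and $\operatorname{span}(U)$ is invariant under $H(\mathbf x)$, in agreement with [1, Theorem 4.1].

In particular, $(\mathbf x_*,U_*\Psi)$ is an equilibrium for every orthogonal $\Psi\in\mathbb R^{k\times k}$. For $k\ge2$ these points accumulate at $(\mathbf x_*,U_*)$, which therefore cannot attract a neighborhood of itself, even among orthonormal initial data.

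The discrepancy with [1, Theorem 4.5] arises in the eigenvalue problem [1, (4.26)] for the map $Z\mapsto(Z+Z^\top)\Lambda_-$, where $\Lambda_-$ is the diagonal matrix of negative eigenvalues. This map annihilates all skew-symmetric $Z$. It thus contributes $k(k-1)/2$ zero eigenvalues that are missing from the list [1, (4.29)].

### 3.2. Stability.

Once the orthogonal factor is allowed, convergence holds on a full neighborhood in $\mathbb R^n\times\mathbb R^{n\times k}$.

**THEOREM 3.1.** *Let Assumption 2.2 hold, and let $0<\gamma<\mu$. There are $\delta,C>0$ with the following property. If $(\mathbf x_0,U_0)\in\mathbb R^n\times\mathbb R^{n\times k}$ satisfies*

$$
d_0:=\|\mathbf x_0-\mathbf x_*\|+\|U_0U_0^\top-U_*U_*^\top\|<\delta,
$$

*then the solution of* (1.1) *starting from $(\mathbf x_0,U_0)$ exists for all $t\ge0$, and there is an orthogonal $\Psi\in\mathbb R^{k\times k}$, depending on $(\mathbf x_0,U_0)$, such that*

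$$
\|\mathbf x(t)-\mathbf x_*\|+\|U(t)-U_*\Psi\|\le Cd_0e^{-\gamma t},\qquad t\ge0. \tag{3.1}
$$

*Proof.* With $L:=\|H_*\|_2$, set

$$
\varepsilon:=\min\Big\{1,\ \rho,\ \frac{\mu-\gamma}{2L+6M}\Big\},\qquad
\delta:=\frac{\varepsilon^2}2,\qquad
r:=\big(\|\mathbf y\|^2+\varepsilon^2\|E\|^2\big)^{1/2}.
$$

As long as $r\le\varepsilon^2$, we have $\|\mathbf y\|\le\varepsilon$, $\|E\|\le\varepsilon$, and $\|W\|_2\le2$. Therefore

$$
\|\mathbf p\|\le L\|E\|\|\mathbf y\|+M\|\mathbf y\|^2\le(L+M)\varepsilon r,
$$

$$
\varepsilon\|R\|\le L\varepsilon\|E\|^2+5M\varepsilon\|\mathbf y\|\le(L+5M)\varepsilon r.
$$

Take the inner product of (2.4) with $\mathbf y$ and of (2.5) with $\varepsilon^2E$, and add. Since $A\succeq\mu I$,

$$
\frac12\frac{d}{dt}r^2\le-\mu r^2+(2L+6M)\varepsilon r^2\le-\gamma r^2. \tag{3.2}
$$

Because $r(0)\le2d_0<\varepsilon^2$, the value $\varepsilon^2$ is never reached. Thus $\mathbf x$ stays in a compact subset of the open ball of radius $\rho$, and $\|U\|^2=\frac12\operatorname{trace}(I-W)$ stays bounded. The solution therefore exists for all $t\ge0$, and

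$$
r(t)\le2d_0e^{-\gamma t}. \tag{3.3}
$$

It remains to recover $U$. By (2.3), the right side of (2.1) vanishes at $(\mathbf x_*,W_*)$, so it is $O(\|\mathbf y\|+\|E\|)$. The square matrix $B:=U^\top U_*$ satisfies

$$B^\top B=I-\tfrac12U_*^\top EU_*\succeq\tfrac12I,$$

so $\|B^{-1}\|_2\le\sqrt2$. By (3.3),

$$
\dot U=(\dot UU^\top)U_*B^{-1}=O(d_0e^{-\gamma t}),
$$

with a constant independent of the initial data. Integration shows that $U(t)$ has a limit $U_\infty$ and that $U(t)-U_\infty=O(d_0e^{-\gamma t})$. Finally, $E\to0$ gives $U_\infty U_\infty^\top=U_*U_*^\top$. Hence $U_\infty$ has the same range as $U_*$, and $U_\infty=U_*\Psi$ with $\Psi\Psi^\top=I$. ∎

Taking $t=0$ in (3.1) gives $\|\Psi-I\|\le\|U_0-U_*\|+Cd_0$. It follows that $(\mathbf x_*,U_*)$ is stable in the sense of Lyapunov. When $k=1$ we have $\Psi=\pm1$, so all solutions starting sufficiently near $(\mathbf x_*,U_*)$ converge to that very point. For general $k$, replacing $U_0$ by $U_0\Theta$ with $\Theta$ orthogonal replaces $U(t)$ by $U(t)\Theta$ and leaves $\mathbf x(t)$ unchanged. Exactly one such choice, $\Theta=\Psi^\top$, produces the limit $U_*$.

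We can now say where the earlier arguments have been shortened.

- The argument in [6, Remark 4.3] restricts the flow to the projector manifold, states the eigenvalues of the linearization there, and appeals to the principle of linearized stability. Written out, it requires the invariance of that manifold, its tangent space, and the computation of the eigenvalues. If we likewise assume $f\in C^3$ and quote that principle, the convergence of $(\mathbf x,W)$ takes one sentence: by (2.3), the Jacobian of (2.2) is block triangular with the negative definite diagonal blocks $-A$ and $E\mapsto-AE-EA$. Inequality (3.2) makes the principle unnecessary as well.
- The argument in [9] splits $U$ along the two spectral subspaces and applies trace inequalities. It then joins the two error estimates through a Davis–Kahan bound and a case analysis of exit times. These steps are replaced by (2.5) and (3.2). That paper also treats relaxation parameters and momentum, which we do not, and we do not claim to enlarge its basin of attraction.

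Both of those results concern $(\mathbf x,UU^\top)$ for orthonormal data, so they correspond to the part of our proof that ends at (3.3).

The constraint can be dropped because the index condition places zero inside the gap between the $k$ leftmost eigenvalues of $H_*$ and the others. This is what makes $W_*H_*$ positive definite. A gap located elsewhere would not suffice.

We turn to the other two systems of [1]. The first is the projector flow

$$
\dot{\mathbf x}=-(I-2P)\nabla f(\mathbf x),\qquad \dot P=[P,[P,-H(\mathbf x)]], \tag{3.4}
$$

where $[X,Y]:=XY-YX$. The following result corresponds to [1, Corollary 4.6].

**COROLLARY 3.2.** *Let Assumption 2.2 hold, and let $0<\gamma<\mu$. If $P(0)$ is an orthogonal projector of rank $k$ and $(\mathbf x(0),P(0))$ is sufficiently near $(\mathbf x_*,U_*U_*^\top)$, then the solution of* (3.4) *converges to that point with error $O(e^{-\gamma t})$.*

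*Proof.* Write $P(0)=U_0U_0^\top$ with $U_0^\top U_0=I$, and solve (1.1) from $(\mathbf x(0),U_0)$. The matrix $G:=U^\top U-I$ satisfies the linear equation $\dot G=G\,U^\top HU+U^\top HU\,G$ with $G(0)=0$, so $G\equiv0$. Thus $P:=UU^\top$ satisfies $P^2=P$, and

$$\dot P=2PHP-HP-PH=[P,[P,-H]].$$

By uniqueness, $(\mathbf x,P)$ is the solution of (3.4), and (3.3) applies. ∎

The second is the hybrid method

$$
\dot{\mathbf x}=-\big(I-2Q(\mathbf x)Q(\mathbf x)^\top\big)\nabla f(\mathbf x). \tag{3.5}
$$

Here $Q(\mathbf x)$ is an orthonormal basis of the eigenspace for the $k$ leftmost eigenvalues of $H(\mathbf x)$, obtained in [1] as the limit of a subspace iteration. Theorem 4.7 of [1] assumes that $QQ^\top$ is differentiable. No separate hypothesis of that kind is needed here.

**COROLLARY 3.3.** *Under Assumption 2.2, the point $\mathbf x_*$ is a locally exponentially stable equilibrium of* (3.5).

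*Proof.* Put $W:=I-2QQ^\top$ and $E:=W-W_*$. We bound $E$ by a standard Sylvester equation argument in the spirit of [2]. Near $\mathbf x_*$, the matrix $H$ has the same inertia as $H_*$, so $WH=HW\succ0$ and $WHW=H$. Consequently,

$$(WH)E+EA=D-WDW_* .$$

The inner product with $E$ yields $\mu\|E\|\le2\|D\|\le2M\|\mathbf y\|$. The same computation for any two points near $\mathbf x_*$ shows that $W$ is Lipschitz there, so (3.5) has unique local solutions. Equation (2.4) still holds, now with $\mathbf p=O(\|\mathbf y\|^2)$. For any $0<\gamma<\mu$ it follows that $\frac12\frac{d}{dt}\|\mathbf y\|^2\le-\gamma\|\mathbf y\|^2$ on a sufficiently small ball. ∎

## 4. Conclusion.

Near a nondegenerate index-$k$ saddle point with Lipschitz Hessian, the convergence of the generalized GAD rests on one fact: the reflected Hessian $W_*H_*$ is positive definite. When the reflector is treated as an unconstrained matrix, this fact controls both equations, and one weighted energy estimate gives exponential decay. The basis converges too, to a limit that may differ from a prescribed basis by an orthogonal factor. The same identities cover the projector flow and the hybrid method with exact eigenspaces. All of these results are local.
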